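\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage{algorithm}
\usepackage{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\begin{document}
\title{The worst case of adaptive pivotal sampling against sampling with replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Pivotal sampling is at least as efficient as multinomial sampling if the units are ordered beforehand. We prove that when the pairs may depend on earlier outcomes, the supremum of the variance ratio over all populations and variables is $2-j_0^2/(6n)+o(1/n)$, with $n$ the sample size and $j_0$ the first positive zero of the Bessel function $J_0$. The local pivotal method LPM1 reaches this expansion if the number of auxiliary variables is unrestricted. For a checkerboard variable and equal probabilities, both local pivotal methods already lose to multinomial sampling when selecting two units in a $2\times3$ grid, and they are asymptotically the worst possible on a hypercube of growing dimension with a fixed sampling fraction.
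\end{abstract}

\section{Introduction}

Pivotal sampling \citep{DT98} selects a sample through a sequence of duels between two units. \citet{CR17} proved that its variance never exceeds that of multinomial sampling, and deduced that the Hansen-Hurwitz (HH) variance estimator is conservative. This comparison is a classical requirement for a design \citep{Gab84}, and their result has since been used outside survey sampling \citep{Tin26}. It is announced for any implementation of the method, which in their paper means any order of the units, fixed or drawn at random before the duels begin.

The usual spatial implementations are not of this kind. In the local pivotal methods of \citet{GLS12}, a unit meets its nearest undecided neighbour, so that the pairs depend on who won the earlier duels. Can this dependence make pivotal sampling less efficient than multinomial sampling, and by how much? The question matters for inference, since the second-order inclusion probabilities of these methods are generally intractable \citep{GD26}.

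Earlier work does not settle it. For ordered pivotal sampling, \citet{BJ12} proved the strong Rayleigh property, and \citet{Cha12} computed the maximum design effect in an equal probability setting. \citet{BCR11} gave a version of the algorithm which is not negatively associated, but this says nothing about the comparison of variances. \citet{FH24} obtained variance and tail bounds for domain sample sizes which hold for any choice of the pairs. Their variance bound limits the ratio to $2$ for these counts. The same limit for all variables is an elementary consequence of the Sen-Yates-Grundy conditions, and we do not claim it as new.

We show that the factor $2$ is approached but never reached, and we find the sharp first-order correction in the sample size. We also show that the loss occurs for the local pivotal methods themselves, with equal probabilities and on regular populations. Section \ref{sec:not} sets the notation, and Section \ref{sec:alg} describes the algorithms, including the one which is asymptotically the worst. The theorems are stated in Section \ref{sec:comp}, and two small populations are treated exactly in Section \ref{sec:ex}. The longer proofs are in the Appendix.

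\section{Notations} \label{sec:not}

The units of $U=\{1,\ldots,N\}$ have inclusion probabilities $\pi_k\in(0,1]$, whose sum $n$ is an integer. We write $\pi(A)=\sum_{k\in A}\pi_k$ and $x_+=\max(x,0)$. The total $t_y$ of a variable $y$ is estimated from a sample $S$ by $\hat t_y=\sum_{k\in S}\check y_k$, where $\check y_k=y_k/\pi_k$. For $z\in\mathbb R^N$, let $\|z\|^2=\sum_k\pi_kz_k^2$. Multinomial sampling (ms) makes $n$ independent draws with probabilities $\pi_k/n$, and
\begin{equation} \label{eq:ms}
V(\hat t_y^{ms})=\|z\|^2 \qquad\text{for}\qquad z_k=\check y_k-t_y/n.
\end{equation}

Pivotal sampling (ps) updates a vector $(p_1,\ldots,p_N)$, initially equal to $\pi$. A unit $k$ is undecided if $0<p_k<1$. A duel between two undecided units replaces their values $(p,q)$ with
\[
\begin{array}{ll}
(p+q,0)\ \text{ or }\ (0,p+q) & \text{if } p+q\le1,\\[2pt]
(1,p+q-1)\ \text{ or }\ (p+q-1,1) & \text{if } p+q>1.
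\end{array}
\]
The first outcome has probability $p/(p+q)$ in the first line, and $(1-q)/(2-p-q)$ in the second. The two values thus change by $\delta$ and $-\delta$, where $\delta$ has mean zero and variance
\[
v=pq\quad\text{if }p+q\le1,\qquad v=(1-p)(1-q)\quad\text{otherwise}.
\]
An \emph{implementation} is a rule, possibly randomized, which chooses the next pair from the past. After at most $N-1$ duels all the units are decided, and $S=\{k:p_k=1\}$.

The vector $(p_k)$ is a martingale. By orthogonality of its increments, the second-order inclusion probabilities $\pi_{kl}$ satisfy
\begin{equation} \label{eq:w}
w_{kl}:=\pi_k\pi_l-\pi_{kl}=E\Big(\sum_{\text{duels between $k$ and $l$}}v\Big),\qquad \sum_{l\ne k}w_{kl}=\pi_k(1-\pi_k).
\end{equation}
In particular $0\le w_{kl}\le\pi_k\pi_l$. For disjoint sets, let $w(A,B)=\sum_{k\in A}\sum_{l\in B}w_{kl}$. For any $z\in\mathbb R^N$, the variance of $\sum_{k\in S}z_k$ is
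\begin{equation} \label{eq:V}
\mathcal V(z)=\sum_k\pi_k(1-\pi_k)z_k^2-\sum_{k\ne l}w_{kl}z_kz_l=\sum_{k<l}w_{kl}(z_k-z_l)^2,
\end{equation}
and (\ref{eq:w}) gives
\begin{equation} \label{eq:Q}
Q(z):=2\|z\|^2-\mathcal V(z)=2\sum_k\pi_k^2z_k^2+\sum_{k<l}w_{kl}(z_k+z_l)^2.
\end{equation}
With $z\neq0$ as in (\ref{eq:ms}), the variance ratio is
\[
R:=\frac{V(\hat t_y^{ps})}{V(\hat t_y^{ms})}=2-\frac{Q(z)}{\|z\|^2}.
\]
Hence $R\le2$, and $R\le2(1-f)$ if all the $\pi_k$ equal $f$. We denote by $\Lambda_n$ the supremum of $R$ over all $N$, all $\pi$ with sum $n$, all implementations and all variables.

\section{Sampling Algorithms} \label{sec:alg}

In the local pivotal methods, the units are distinct points of a Euclidean space. An undecided unit $k$ is drawn uniformly, and $l$ is drawn uniformly among its nearest undecided neighbours. Under LPM2, $k$ and $l$ duel. Under LPM1, they duel only if $k$ is also one of the nearest undecided neighbours of $l$. The step is repeated until all the units are decided.

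Equation (\ref{eq:Q}) shows that the variance is large when the duels oppose units with $z_k\approx-z_l$. In matched-pair experiments, a poor design is likewise obtained by matching the largest value with the smallest \citep{KKA22}. Algorithm \ref{alg:oi} repeats this choice after each duel.

\begin{algorithm}[htb!]
\begin{itemize}
\item Find the undecided units with the smallest and the largest label.
\item Let these two units duel.
\item Repeat until all the units are decided.
\end{itemize}
\caption{Outside-in pivotal sampling} \label{alg:oi}
\end{algorithm}

Algorithm \ref{alg:oi} is an instance of LPM1. For small $\eta>0$, the matrix with entries $1(k=l)+\eta|k-l|/2$ is positive definite. It is therefore the Gram matrix of points $x_1,\ldots,x_N$ in $\mathbb R^N$, and $|x_k-x_l|^2=2-\eta|k-l|$. In any set of units, the only mutual nearest neighbours are then the two with extreme labels.

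Suppose that $\pi_k=1/m$ for all $k$, with $m\ge2$ an integer and $N=nm$. The algorithm then runs in rounds $h=0,\ldots,n-1$, each of which decides $m$ units. For $j=2,\ldots,m$, we call $(h,j)$ the duel of round $h$ whose winner receives $j/m$. It has $v=(j-1)/m^2$.

\begin{prop} \label{prop:oi}
In this setting, the duel $(h,j)$ opposes units $k$ and $N+1-l$, where $k+l=hm+j$ and $k$ is distributed as $I_1+\cdots+I_h+I$. These variables are independent, $I_1,\ldots,I_h$ are uniform on $\{1,\ldots,m-1\}$, and $I$ is uniform on $\{1,\ldots,j-1\}$. In particular, $E(k-l)=0$ and
\begin{equation} \label{eq:kl}
E(k-l)^2=\{hm(m-2)+j(j-2)\}/3.
\end{equation}
\end{prop}

\textbf{Proof.} We claim that for $1\le i\le j-1$, the duel $(0,j)$ opposes the $i$-th unit from the left to the $(j-i)$-th from the right and is won by the former with probability $(j-i)/\{j(j-1)\}$. By symmetry, the same pair occurs and the latter wins with probability $i/\{j(j-1)\}$. The claim is clear for $j=2$. The pair $(i,j+1-i)$ follows either a left win at $(i,j-i)$ or a right win at $(i-1,j+1-i)$. It therefore occurs and gives a left win with probability
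\[
\frac{j-i}{j(j-1)}\,\frac{j}{j+1}+\frac{i-1}{j(j-1)}\,\frac1{j+1}=\frac{j+1-i}{(j+1)j},
\]
which proves the claim. Adding the two probabilities shows that $i$ is uniform. Each round removes $m$ units from the two ends of the list, and the next round starts afresh on the others. \hfill$\square$

\section{Comparison of the Sampling Algorithms} \label{sec:comp}

To bound the variance of an arbitrary implementation, we need to know how much of the variance of two groups of units can be spent on duels between them. By (\ref{eq:w}), $w(A,B)\le\min\{\pi(A),\pi(B)\}$. Proposition \ref{prop:two} quantifies the fact that one group runs out of undecided units before the other, whatever the rule. It is proved in Appendix \ref{app:two}.

\begin{prop} \label{prop:two}
There is an absolute constant $C$ such that, for any implementation and any disjoint sets with $\pi(A)=a$ and $\pi(B)=b$,
\[
\min(a,b)-w(A,B)\ \ge\ E\Big(\sqrt{\tfrac{a+b}3}\,Z-|a-b|\Big)_+-C\big\{(a+b)^{1/4}+|a-b|^{1/2}\big\},
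\]
where $Z$ is standard normal.
\end{prop}

Let $j_0=2.4048\ldots$ be the first positive zero of $J_0$, so that $j_0^2/6=0.9638\ldots$

\begin{theo} \label{th:main}
For every $n\ge1$ we have $2-1/n\le\Lambda_n<2$. As $n\to\infty$,
\[
\Lambda_n=2-\frac{j_0^2}{6n}+o\Big(\frac1n\Big).
\]
Both statements remain true if the supremum is restricted to LPM1 with equal inclusion probabilities, the dimension of the space being unrestricted.
\end{theo}

The proof is in Appendix \ref{app:main}. The lower bounds come from Algorithm \ref{alg:oi}. For the upper bound, Proposition \ref{prop:two} allows us to compare $w(A,B)$ with the overlap of two randomly shifted discs of areas $a$ and $b$. This leads to an eigenvalue problem in a disc, which explains the constant $j_0$.

We now turn to the HH-variance estimator $v_{HH}=\frac n{n-1}\sum_{k\in S}(\check y_k-\hat t_y/n)^2$, for $n\ge2$. As in \citet{CR17}, expanding the square gives
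\[
E(v_{HH})=\frac{nV(\hat t_y^{ms})-V(\hat t_y^{ps})}{n-1},\qquad\text{so that}\qquad\frac{V(\hat t_y^{ps})}{E(v_{HH})}=\frac{(n-1)R}{n-R}.
\]
The smallest constant $c_n$ such that $c_nv_{HH}$ is conservative for all populations, variables and implementations is therefore $(n-1)\Lambda_n/(n-\Lambda_n)$. By Theorem \ref{th:main},
\[
2+\frac1{n-1}\le c_n<\infty\qquad\text{and}\qquad c_n=2+\frac{2-j_0^2/6}{n}+o\Big(\frac1n\Big).
\]
Thus even twice the HH-variance estimator may fail to be conservative, whatever the sample size.

The geometry which turns LPM1 into Algorithm \ref{alg:oi} is built for the purpose. The next result, proved in Appendix \ref{app:cube}, shows that the factor $2$ also appears for both methods when the population consists of all combinations of $d$ binary auxiliary variables.

\begin{theo} \label{th:cube}
Fix a dyadic rational $f\in(0,1)$. Let $U=\{0,1\}^d$ with $\pi_k=f$, and let $y_k\in\{0,1\}$ be the parity of the sum of the coordinates of $k$. Under LPM1 and under LPM2, $R\to2(1-f)$ as $d\to\infty$.
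\end{theo}

By (\ref{eq:Q}), no implementation and no variable can give a ratio above $2(1-f)$ for these probabilities. In the limit, the variance is twice that of simple random sampling without replacement.

The unfavourable variables oscillate between neighbouring units, so these results do not contradict the gains of spatial sampling for smooth variables. We have not determined the exact value of $\Lambda_n$ for a fixed $n\ge2$, nor the worst case of the local pivotal methods in a fixed dimension. The next section shows that the latter exceeds $1$ on the line for LPM1, and in the plane for both methods.

\section{Exact computations on small populations} \label{sec:ex}

\textbf{Five units on a line.} Place the units at $-4,-1,1,4,20$, take $\pi_k=2/5$, and use LPM1. Units $2$ and $3$ duel first. If $2$ wins it meets $1$, and if $3$ wins it meets $4$. Three undecided units of total $1$ then remain, and one of them is selected. From (\ref{eq:w}), the values of $100\,w_{kl}$ are
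\[
\begin{array}{c|cccccccccc}
kl&12&13&14&15&23&24&25&34&35&45\\ \hline
100\,w_{kl}&6&1&6&11&16&1&1&6&1&11
\end{array}
\]
For $z=(-1,2,-2,1,0)$ we get $\mathcal V(z)=4.2$ and $\|z\|^2=4$, so $R=21/20$.

No smaller population gives $R>1$. If $N\le4$, at most three units are undecided after the first duel, and a fixed-size design on three units is determined by its inclusion probabilities. Any implementation is then a mixture of ordered pivotal designs, for which $R\le1$ \citep[Theorem 1]{CR17}.

\textbf{A $2\times3$ grid.} Take the square grid with rows $(1,2,3)$ and $(4,5,6)$, with $\pi_k=1/3$ and the checkerboard colouring $z_k=(-1)^k$. Let $\sigma$ be the sum of the $w_{kl}$ over the pairs of the same colour. The sum over all pairs is $2/3$, so $R=4/3-2\sigma$. Under either method, the first two duels oppose adjacent units. Call a unit heavy if its value is $2/3$. There are three cases.
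\begin{itemize}
\item The second duel involves the heavy unit. Three units of value $1/3$ remain, exactly two of which share a colour. The conditional contribution to $\sigma$ is $1/9$.
\item It creates a second heavy unit, of the same colour as the first. The remaining duels have a total expected variance of $4/9$, of which $2/9$ involves the only unit of the other colour. The contribution is $2/9$.
\item It creates a second heavy unit of the other colour, which is as likely as the previous case. Every undecided unit still has an undecided adjacent unit, so the third duel opposes adjacent units. The contribution is $1/9$ if they have equal values, and $0$ otherwise.
\end{itemize}
Hence $\sigma=(1+P)/9$, where $P$ is the probability of the third case with equal values. In the duels which determine $P$, the edge $kl$ is chosen with probability proportional to $1/d_k+1/d_l$, where $d_k$ counts the undecided units adjacent to $k$. Conditioning on the first duel gives, up to symmetry,
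\[
\begin{array}{c|cccc}
\text{(winner, loser)}&(1,4)&(2,5)&(1,2)&(2,1)\\ \hline
\text{probability}&1/3&1/9&5/18&5/18\\
\text{conditional value of }P&7/40&9/40&11/80&13/80
\end{array}
\]
Thus $P=1/6$ and $R=29/27$, for both LPM1 and LPM2. Distant copies of the grid are sampled independently, so the same ratio occurs in arbitrarily large planar populations.

\appendix

\section{Proof of Proposition \ref{prop:two}} \label{app:two}

The absolute constant $C$ may change from line to line. Let $s=a+b$. A duel is \emph{direct} if it opposes a unit of $A$ to a unit of $B$. It is \emph{wasted} if it is not direct and involves a unit of $A\cup B$. Conditional moments are taken given the past and the chosen pair. Define
\[
W_A=\sum_{k\in A}\pi_k^2+\sum_{\text{wasted duels}}v\times(\text{number of participants in }A),
\]
and define $W_B$ similarly. By (\ref{eq:w}), $E(W_A)=a-w(A,B)$ and $E(W_B)=b-w(A,B)$. We need a lower bound for
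\[
\omega:=E(W_A+W_B)=s-2w(A,B)\in[0,s].
\]

\emph{Step 1: a martingale.} Let $r(p)=p(1-p)$ and $D=\sum_{k\in A}r(p_k)-\sum_{k\in B}r(p_k)$. A duel lowers the expectation of $r(p_k)$ by $v$ for each participant, so direct duels give no drift to $D$. Let $M$ be the sum over all duels of the conditionally centred increments of $D$, and let $\langle M\rangle$ be the sum of their conditional variances. Since $D$ ends at zero, $W_A-W_B=a-b+M$. Hence
\begin{equation} \label{eq:om}
\omega\ge E|a-b+M|.
\end{equation}
In a direct duel, $D$ changes by $2\delta(1-p-q)$, where $\delta$ is the increment of the unit in $A$. This duel adds $4v(1-p-q)^2$ to $\langle M\rangle$.

\emph{Step 2: a lower bound on its variance.} Let
\[
\psi(p)=\frac p3-2p^2+\frac83p^3-p^4,\qquad\Psi=\sum_{k\in A\cup B}\psi(p_k).
\]
We have $\psi(0)=\psi(1)=0$ and $\psi(1-p)=-p/3+4p^3/3-p^4$. In a direct duel, both outcomes give the same change $\Delta\Psi$, and expanding yields
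\[
-\Delta\Psi=
\begin{cases}
4v(1-p-q)^2-2v^2&\text{if }p+q\le1,\\
-4v(2-p-q)(p+q-1)-2v^2&\text{if }p+q>1.
\end{cases}
\]
In both cases $-\Delta\Psi\le4v(1-p-q)^2$. The process $\Psi$ starts above $s/3-2\sum_{A\cup B}\pi_k^2$ and ends at zero. Therefore
\[
\frac s3-\langle M\rangle\le2\sum_{k\in A\cup B}\pi_k^2+\Big|\sum_{\text{wasted duels}}\Delta\Psi\Big|.
\]
Since $\psi'$ and $\psi''$ are bounded, the conditional mean and variance of $\Delta\Psi$ are at most $Cv$ in absolute value. Splitting the last sum into its drift and its martingale part, we get
\begin{equation} \label{eq:qv}
E\big(s/3-\langle M\rangle\big)_+\le C(\omega+\sqrt\omega)\le C(\omega+\sqrt s).
\end{equation}

\emph{Step 3: comparison with a normal variable.} We use the Skorokhod embedding \citep[see][]{HH80}, which is explicit here. Each increment of $M$ is either identically zero, or takes two values $-x<0<x'$ which correspond to the two outcomes of the duel. As $r$ is $1$-Lipschitz, $x$ and $x'$ are bounded and the conditional variance $xx'$ is at most $4v$.

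Let $\beta$ be a Brownian motion. When the increment is not zero, run $\beta$ until it has moved by $-x$ or $x'$, and decide the duel accordingly. Use variables independent of $\beta$ for all the other random choices. This reproduces the law of the algorithm, with $M=\beta(\tau)$ for a stopping time $\tau$, and $\beta$ is bounded up to time $\tau$. The time spent on a duel has conditional mean $xx'$ and second moment $xx'(x^2+3xx'+x'^2)/3\le Cv$. By (\ref{eq:w}), $E(\tau-\langle M\rangle)^2\le Cs$. With $t=s/3$, (\ref{eq:qv}) then gives $E(t-\tau)_+\le C(\omega+\sqrt s)$.

Put $\gamma=E|a-b+\beta(t)|$. By (\ref{eq:om}), optional stopping and the Cauchy-Schwarz inequality,
\[
\omega\ge E|a-b+\beta(\tau\wedge t)|\ge\gamma-\{E(t-\tau)_+\}^{1/2}\ge\gamma-C(\sqrt\omega+s^{1/4}).
\]
Either $\omega\ge\gamma$, or $\omega<\gamma\le|a-b|+\sqrt s$. In both cases $\omega\ge\gamma-C(s^{1/4}+|a-b|^{1/2})$. The result follows, since
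\[
\omega-|a-b|=2\{\min(a,b)-w(A,B)\},\qquad\gamma-|a-b|=2E\{\beta(t)-|a-b|\}_+. \qquad\square
\]

\section{Proof of Theorem \ref{th:main}} \label{app:main}

\subsection{Lower bounds}

We use Algorithm \ref{alg:oi} with $\pi_k=1/m$, which is an instance of LPM1. If $z_{N+1-k}=-z_k$ for all $k$, then $z$ is centred. In the notation of Proposition \ref{prop:oi}, equation (\ref{eq:Q}) becomes
\begin{equation} \label{eq:Qoi}
Q(z)=\frac2m\|z\|^2+\sum_{h=0}^{n-1}\sum_{j=2}^m\frac{j-1}{m^2}\,E(z_k-z_l)^2.
\end{equation}
First take $z_k=k-(N+1)/2$, for which $\|z\|^2=n(N^2-1)/12$. By (\ref{eq:kl}), the double sum equals $n(m-1)(m-2)(N+1)/(12m)$. Hence
\[
R=\Big(1-\frac1m\Big)\Big(2-\frac{m-2}{N-1}\Big),
\]
and letting $m\to\infty$ gives $\Lambda_n\ge2-1/n$.

Next let $g(s)=J_0(j_0\sqrt s)$. This is an entire function with $g(1)=0$ and $(sg')'=-j_0^2g/4$, so that $\int_0^1sg'^2=(j_0^2/4)\int_0^1g^2$. Set $\Phi(x)=g(2x)$ on $[0,1/2]$, and extend it by $\Phi(1-x)=-\Phi(x)$. Then $\Phi$ has a Lipschitz derivative on $[0,1]$. Take $m=n^2$ and $z_k=\Phi\{(k-1/2)/N\}$, so that $\|z\|^2\sim n\int_0^1g^2$.

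In the duel $(h,j)$, let $X=(k-l)/N$. By Proposition \ref{prop:oi}, $X$ is a sum of at most $n$ independent centred variables bounded by $1/n$. Thus $E|X|^3=O(n^{-3/2})$, and $E(X^2)=h/(3n^2)+O(n^{-2})$ by (\ref{eq:kl}). A Taylor expansion at the midpoint $(k+l-1)/(2N)=h/(2n)+O(1/n)$ gives, uniformly in $h$ and $j$,
\[
E(z_k-z_l)^2=\Phi'\Big(\frac h{2n}\Big)^2\frac h{3n^2}+O(n^{-3/2})=\frac{4h}{3n^2}\,g'\Big(\frac hn\Big)^2+O(n^{-3/2}).
\]
Since $\sum_j(j-1)/m^2\to1/2$, equation (\ref{eq:Qoi}) yields $Q(z)\to\frac23\int_0^1sg'^2=\frac{j_0^2}6\int_0^1g^2$. Hence $R=2-j_0^2/(6n)+o(1/n)$.

\subsection{Upper bounds}

We normalize Lebesgue measure in the plane so that the unit disc has area $1$. Let $\mathbb D_a$ be the centred disc of area $a$, which has radius $\sqrt a$. Fix $L>0$. Let $\zeta$ be a planar vector with independent centred normal coordinates of variance $1/6$, and put $\xi=\zeta\,1(|\zeta|\le L)$.

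\begin{lem} \label{lem:disc}
There is $a_0\ge1$, depending only on $L$, such that for any implementation and any disjoint sets with $\pi(A)=a$, $\pi(B)=b$ and $\max(a,b)\ge a_0$,
\[
w(A,B)\le E\,\mathrm{area}\{\mathbb D_a\cap(\mathbb D_b+\xi)\}.
\]
\end{lem}

\textbf{Proof.} By symmetry, suppose that $u=\sqrt b-\sqrt a\ge0$. If $u\ge L$, the right-hand side equals $a$ and (\ref{eq:w}) suffices. Let $u<L$, so that $a$ is large when $a_0$ is. The estimates below are uniform in $u$. We have $b-a=2u\sqrt a+O(1)$ and $\sqrt{(a+b)/3}=2\sqrt{a/6}+O(1)$, so Proposition \ref{prop:two} gives
\[
a-w(A,B)\ge2\sqrt a\,\{E(\zeta_1-u)_+-O(a^{-1/4})\}.
\]
Consider a point $\rho e$ of $\mathbb D_a\setminus(\mathbb D_b+\xi)$, with $e$ a unit vector and $\rho\ge0$. Then $\rho\ge\sqrt a-L$ and
\[
\sqrt a+u\le|\rho e-\xi|\le\rho-\langle e,\xi\rangle+L^2/(2\rho).
\]
For a given $e$, the radius $\rho$ thus lies in an interval of length $(-\langle e,\xi\rangle-u)_++O(a^{-1/2})$. The area element is $2\rho\,d\rho$ times the uniform law of $e$, and $\xi$ is rotation invariant. Hence
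\[
a-E\,\mathrm{area}\{\mathbb D_a\cap(\mathbb D_b+\xi)\}\le2\sqrt a\,\{E(\xi_1-u)_++O(a^{-1/2})\}.
\]
Since $E(\zeta_1-u)_+-E(\xi_1-u)_+\ge E(\zeta_1-L)_+>0$, the lemma holds for $a_0$ large enough. \hfill$\square$

For $c>0$, put $\kappa=j_0/(\sqrt c+3L)$ and $\varepsilon(c)=1-E\{J_0(\kappa|\xi|)\}$. Then $0<\varepsilon(c)<1$. As $J_0(x)=1-x^2/4+O(x^4)$,
\begin{equation} \label{eq:eps}
\varepsilon(c)\sim\frac{j_0^2\,E|\xi|^2}{4c}\qquad\text{as }c\to\infty.
\end{equation}

\begin{lem} \label{lem:flat}
Suppose that the set where $|z_k|$ is maximal has $\pi$-mass at least $2a_0$, and that one of the sets $\{z>0\}$ and $\{z<0\}$ has $\pi$-mass at most $c$. Then $Q(z)\ge\varepsilon(c)\|z\|^2$ for any implementation.
\end{lem}

\textbf{Proof.} We combine a radial rearrangement with the Schur test. We may assume that $\pi(z>0)\le c$. For $h>0$, let $A_h=\{z>h\}$ and $B_h=\{z<-h\}$. If $h$ and $h'$ are both less than $\max|z_k|$, one of $A_h$ and $B_{h'}$ has mass at least $a_0$. Otherwise one of them is empty. The inequality of Lemma \ref{lem:disc} therefore holds for every pair $(A_h,B_{h'})$.

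Let $F,G\ge0$ be the functions on the plane with $\{F>h\}=\mathbb D_{\pi(A_h)}$ and $\{G>h\}=\mathbb D_{\pi(B_h)}$, up to null sets. Then $\int F^2+\int G^2=\|z\|^2$. Define the symmetric operator $TF(x)=E\{F(x-\xi)\}$. Dropping the pairs of equal sign in (\ref{eq:V}), we get
\begin{equation} \label{eq:FG}
\mathcal V(z)\le\|z\|^2+2\int_0^\infty\!\!\int_0^\infty w(A_h,B_{h'})\,dh\,dh'\le\|z\|^2+2\int G\,TF.
\end{equation}
The function $\varphi(x)=J_0(\kappa|x|)$ is the average of $\cos(\kappa\langle e,x\rangle)$ over unit vectors $e$. Hence $T\varphi=\lambda\varphi$, with $\lambda=1-\varepsilon(c)$. Moreover $\varphi>0$ on $|x|\le\sqrt c+2L$. Set $F^2/\varphi=0$ where $F=0$. For $|x|\le\sqrt c+L$, the Cauchy-Schwarz inequality gives $(TF)^2\le\lambda\varphi\,T(F^2/\varphi)$, and both sides vanish elsewhere. Integrating and using the symmetry of $T$, we obtain $\int(TF)^2\le\lambda^2\int F^2$. Thus $2\int G\,TF\le\lambda\|z\|^2$, and (\ref{eq:FG}) gives the result. \hfill$\square$

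Now let $n\ge2a_0$, and let $z$ and the implementation be arbitrary. Let $h_1$ and $h_2$ be the largest $h\ge0$ such that $\pi(|z|\ge h)$ is at least $2a_0$ and $1/2$, respectively. Then $h_1\le h_2$, $\pi(|z|>h_1)<2a_0$ and $\pi(|z|>h_2)<1/2$. Writing $[z]_h$ for $z$ truncated to $[-h,h]$, set
\[
z^{(1)}=[z]_{h_1},\qquad z^{(2)}=[z]_{h_2}-[z]_{h_1},\qquad z^{(3)}=z-[z]_{h_2}.
\]
Each part is an odd nondecreasing function of $z$. For any $k$ and $l$, the three numbers $z^{(i)}_k+z^{(i)}_l$ thus have a common sign, and (\ref{eq:Q}) gives $Q(z)\ge\sum_iQ(z^{(i)})$. We bound the three terms separately.
\begin{itemize}
\item Lemma \ref{lem:flat} applies to $z^{(1)}$ with $c=n/2$, so $Q(z^{(1)})\ge\varepsilon(n/2)\|z^{(1)}\|^2$.
\item Run the implementation independently on $K=\lceil4a_0\rceil$ copies of $U$, one after the other. This is an implementation on their union, and it multiplies both $Q$ and $\|\cdot\|^2$ by $K$. The copied vector $z^{(2)}$ has maximal modulus on a mass of at least $K/2\ge2a_0$, and its support has mass at most $2a_0K$. By Lemma \ref{lem:flat}, $Q(z^{(2)})\ge\varepsilon(2a_0K)\|z^{(2)}\|^2$.
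\item The support of $z^{(3)}$ has mass less than $1/2$. Since $w_{kl}\le\pi_k\pi_l$, we have $\mathcal V(z^{(3)})\le\|z^{(3)}\|^2+(\sum_k\pi_k|z^{(3)}_k|)^2\le\frac32\|z^{(3)}\|^2$. Hence $Q(z^{(3)})\ge\frac12\|z^{(3)}\|^2$.
\end{itemize}
By the triangle and Cauchy-Schwarz inequalities,
\[
\|z\|^2\le\Big\{\frac1{\varepsilon(n/2)}+\frac1{\varepsilon(2a_0K)}+2\Big\}\,Q(z).
\]
The last two terms in the braces depend only on $L$. By (\ref{eq:eps}), $\liminf n(2-\Lambda_n)\ge j_0^2E|\xi|^2/2$. As $L\to\infty$, $E|\xi|^2\to1/3$, which gives the constant $j_0^2/6$.

Finally, copying a population does not change $R$, so $\Lambda_n\le\Lambda_{in}$ for every integer $i\ge1$. Taking $i$ large shows that $\Lambda_n<2$ for every $n$. \hfill$\square$

\section{Proof of Theorem \ref{th:cube}} \label{app:cube}

After rescaling, $z_k=\pm1$ and $\|z\|^2=Nf$. By (\ref{eq:Q}), $R=2(1-f)-4\sigma/(Nf)$, where $\sigma$ is the sum of the $w_{kl}$ over the pairs of equal parity. We must prove that $\sigma=o(N)$. Adjacent vertices, written $k\sim l$, have opposite parities. We will show that few units run out of undecided adjacent vertices, by a fluid limit argument in the manner of \citet{Kur70}.

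We run the algorithm in continuous time, each undecided unit being drawn at rate $1$. Under both methods, a drawn unit which has undecided adjacent vertices duels with one of them, chosen uniformly. Otherwise it starts at most one duel, with a non-adjacent unit. The law of the process is invariant under the isometries of the cube. All the values $p_k(t)$ lie in a finite set $\mathcal P$ which depends only on $f$.

Let $\chi_k(t)\in\mathbb R^{\mathcal P}$ be the indicator vector of $p_k(t)$, and define
\[
\mu=E(\chi_k),\qquad\nu_k=d^{-1}\sum_{l\sim k}\chi_l,\qquad\theta=E|\nu_k-\mu|_1.
\]
Let $\rho(t)$ be the probability that a given unit is undecided, and let $u_k(t)$ be the proportion of undecided units among those adjacent to $k$. A duel decides at most two units, so $\rho(t)\ge e^{-2t}$. Also $E|u_k-\rho|\le\theta$, whence
\begin{equation} \label{eq:iso}
\Pr(u_k=0)\le\theta/\rho.
\end{equation}

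\emph{Step 1: $\theta\to0$ uniformly on bounded time intervals.} For $p,q\in\mathcal P$, let $\Gamma(p,q)$ be the expected change in the indicator vector of a unit of value $p$ which duels with a unit of value $q$. Set it to zero if $p$ or $q$ is in $\{0,1\}$. We identify values with their indicator vectors and extend $\Gamma$ bilinearly, so that $|\Gamma(x,x')|_1\le2|x|_1|x'|_1$. The drift of $\chi_l$ due to adjacent duels is
\[
\frac1d\sum_{j\sim l}\Big(\frac1{u_l}+\frac1{u_j}\Big)\Gamma(\chi_l,\chi_j),
\]
where the terms with a decided unit are omitted.

We measure errors in expected $\ell^1$ norm. Replacing $1/u_l$ with $1/\rho$ causes an error of at most $2E|u_l-\rho|/\rho\le2\theta/\rho$. The same holds for $1/u_j$, because an isometry exchanges $j$ and $l$. By (\ref{eq:iso}) and invariance, $l$ takes part in non-adjacent duels at an expected rate of at most $2\theta/\rho$. The drift of $\chi_l$ is thus $2\rho^{-1}\Gamma(\chi_l,\nu_l)$, up to an error of $8\theta/\rho$. We now replace $\nu_l$ with $\mu$, average over $l\sim k$, and replace $\nu_k$ with $\mu$. This shows that the drift of $\nu_k$ is the deterministic vector $2\rho^{-1}\Gamma(\mu,\mu)$, up to an error of $16\theta/\rho$.

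The jumps of $\nu_k$ have norm at most $4/d$ and occur at an expected rate of at most $2d$. The martingale part of $\nu_k$ therefore has an expected squared Euclidean norm of at most $32t/d$. Since $E(\nu_k)=\mu$ and $\nu_k(0)$ is not random, centring gives
\[
\theta(t)\le\Big(\frac{32\,|\mathcal P|\,t}d\Big)^{1/2}+32\int_0^te^{2s}\theta(s)\,ds.
\]
Gronwall's lemma completes the step.

\emph{Step 2: conclusion.} Fix $t$. A drawn unit with $u_k>0$ causes at least one decision, so $\rho'\le-\rho+\theta/\rho$ by (\ref{eq:iso}). By Step 1, $\rho(t)\le e^{-t}+o(1)$ as $d\to\infty$. The expected number of non-adjacent duels before time $t$ is at most $N\int_0^t\theta/\rho=o(N)$, and each has $v\le1/4$. The expected sum of $v$ over all the duels after time $t$ is $\frac12\sum_kE[p_k(t)\{1-p_k(t)\}]\le N\rho(t)/8$. By (\ref{eq:w}), $\limsup_{d\to\infty}\sigma/N\le e^{-t}/8$. Since $t$ is arbitrary, $\sigma=o(N)$. \hfill$\square$

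\end{document}
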